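# Sequence-Independent Lifted Cycle Inequalities for the Asymmetric Traveling Salesman Problem: Classification and Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lifted cycle inequality for the asymmetric traveling salesman (ATS) polytope is maximally 2-lifted if its set of chords with coefficient 2 is maximal. We determine when this chord set fixes the whole inequality, and we study separation in the superclass sense, where the cut returned is valid but need not belong to the family. (i) The lifting is sequence independent if and only if an associated quadrangulation satisfies a simple condition, and then one formula gives all coefficients. This covers all maximally 2-lifted inequalities of Chvátal rank 1 and the shell, fork and curtain inequalities of Balas and Fischetti. (ii) The sequence-independent inequalities of any fixed Chvátal rank can be separated in polynomial time, as can a subclass of unbounded rank. All curtain inequalities are implied by one linear relaxation of size $n^{O(\log n)}$. (iii) It is NP-hard to optimize over any relaxation that satisfies all maximally 2-lifted inequalities, the sequence-dependent ones included.

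## 1 Introduction

Lifted cycle inequalities go back to Grötschel and Padberg [11]. Balas and Fischetti [3] characterized the sets of chords that can receive coefficient 2, and found three classes in which this set is maximal: the shell and fork inequalities, of Chvátal rank 1, and the curtain inequalities, of unbounded rank. They observe that the remaining coefficients of such inequalities depend little on the lifting sequence, but they verify each class separately. For separation they give a heuristic. The older $D_k^\pm$ inequalities are separated in practice by the enumeration procedure of Fischetti and Toth [8]. We know of no earlier polynomial or quasi-polynomial bound for forks or curtains.

We say that an algorithm *separates* a family of inequalities if, given a rational point, it either returns a violated inequality valid for the ATS polytope or correctly reports that the point satisfies the whole family. This is superclass separation, as used in [9]. Our results on maximally 2-lifted cycle inequalities are the following.

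- (i) We characterize the chord sets that determine their inequality, and give its coefficients (Theorem 3.4). We call these chord sets and their inequalities *rigid*. All classes named above, and all members of rank 1, are rigid.
- (ii) For each fixed $\kappa$, the rigid inequalities of rank at most $\kappa$ can be separated in polynomial time. So can a class that contains all members of rank 1 and has unbounded rank. The curtain inequalities are implied by a linear relaxation of size $n^{O(\log n)}$ (Theorem 4.2 and Corollary 6.2).
- (iii) Unless P = NP, the whole family cannot be separated in polynomial time (Theorem 7.1).

Part (ii) puts no bound on the length of the cycle, in contrast to Carr's algorithms [4] for inequalities with a backbone of bounded size. Part (iii) applies to every valid superclass, which hardness of exact separation does not imply (see [7] for the case of combs). Our exponents are large, and we make no claim of practical efficiency. We leave open polynomial separation of the curtains, of all rigid inequalities at once, and of the nonrigid ones of fixed rank.

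The method behind (ii) applies beyond lifted cycles. We show that each inequality follows from a relaxation by closed walks, once repeated visits are forbidden at the ends of a short list of paths. The list depends on the unknown inequality, but Carathéodory's theorem lets us make up for this in polynomially many rounds (Theorem 6.1). The walk relaxation is due to Houck, Picard, Queyranne and Vemuganti [12], and refining it on demand is the idea of column elimination [13]. Our count of the rounds resembles Clarkson's argument [6]. We also use disjunctive programming [2], iterated in the manner of Lovász and Schrijver [14]. The use of a halving search to obtain a quasi-polynomial formulation goes back to Yannakakis [16].

Let $G=(N,A)$ be the complete digraph on $n$ nodes and $P$ the convex hull of its tours. Write $x(F)=\sum_{f\in F}x_f$. Let $K$ be the polytope given by nonnegativity, the indegree and outdegree inequalities, and the subtour elimination inequalities
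$$x(A\cap(S\times S))\le |S|-1,\qquad 2\le |S|\le n-1 .$$
Its integer hull is the monotone ATS polytope $\tilde P$. The *rank* of an inequality is the least $j$ for which it is valid for the $j$-th Chvátal closure $K^{(j)}$. Disjoint paths extend to a tour, so an inequality with nonnegative coefficients is valid for $\tilde P$ if and only if it is valid for $P$.

Throughout, $C$ is the cycle $1,2,\dots,k,1$, with $3\le k\le n-1$ and indices modulo $k$. Its *chords* are the other arcs between its nodes. A *lifted cycle inequality* $\alpha x\le k-1$ arises from $x(C)\le k-1$ by giving the chords, one at a time, the largest coefficient that preserves validity. A chord set is *2-liftable* if all its members get coefficient 2 when they are lifted first. The inequality is *maximally 2-lifted* if its chords of coefficient 2 form a maximal 2-liftable set.

For a chord $(a,b)$ let $I(a,b)=\{b,b+1,\dots,a\}$. Chords $(a,b)$ and $(c,d)$ with $a\ne c$ and $b\ne d$ *cross* if exactly one of $c,d$ lies in $I(a,b)$. A *noose* is a simple cycle of at least four arcs that alternates between arcs of $C$, traversed forward, and pairwise noncrossing chords, traversed backward. We use the following facts from Section 1, Theorem 2.1, Corollary 2.3 and Theorem 4.1 of the report version of [3].

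**Theorem 1.1** (Balas and Fischetti [3])

*(a) Lifted cycle inequalities have coefficients in $\{0,1,2\}$. They define facets of $\tilde P$, and of $P$ if $k\le n-3$.*

*(b) A chord set $H$ is 2-liftable if and only if $C\cup H$ contains no crossing pair and no noose.*

*(c) If $(a,a+2)$ has coefficient 2, every chord incident with $a+1$ has coefficient 0.*

*(d) If the inequality has rank 1, the sets $I(a,b)$ of its chords of coefficient 2 are pairwise disjoint or nested.*

Section 2 describes the maximal 2-liftable sets, Section 3 proves the classification, and Section 4 deals with Chvátal rank. Section 5 introduces the relaxations that Section 6 uses for separation. Section 7 proves the hardness result.

## 2 Maximal Two-Liftable Chord Sets

Take a convex polygon with *corners* $1^-,1^+,2^-,2^+,\dots,k^-,k^+$ in this circular order, and draw the arc $(a,b)$ as the segment $a^+b^-$. The boundary consists of the arcs of $C$ and the *node sides* $a^-a^+$. We write a node side as $(a,a)$, with $I(a,a)=\{a\}$. The chords are the diagonals between corners of opposite sign, and two chords cross exactly when the diagonals do.

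A noncrossing chord set $H$ cuts the polygon into *cells*. Going around a cell in the circular order, we call a side an *input* if it runs from a minus corner to a plus corner, and an *output* otherwise. Node sides are inputs, and arcs of $C$ are outputs. A chord of $H$ is an output of one cell and an input of another.

If $d=(a,b)$ is a chord of $H$ or a node side, we call $b$ its *first* and $a$ its *last* node. A cell or side lies *within* $d$ if it lies in the convex hull of $b^-,\dots,a^+$.

**Proposition 2.1** *A noncrossing chord set is maximal 2-liftable if and only if every cell is a quadrangle and no cell has two arcs of $C$ as outputs and two chords as inputs.*

**Proof.** Call a cell bad if all its outputs are arcs of $C$ and all its inputs are chords. The boundary of a bad cell is a noose. Conversely, a noose bounds a union of cells that has no node side and whose boundary outputs are arcs of $C$. Start in one of these cells and cross chord outputs as long as possible. The last cell reached is bad. By Theorem 1.1(b), $H$ is therefore 2-liftable if and only if no cell is bad.

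Suppose a cell that is not bad has at least six sides. It has three consecutive sides, output, input and output, that include a node side or a chord output. The diagonal cutting them off is a chord output of the remaining piece, so neither piece is bad and $H$ is not maximal. On the other hand, a quadrangle has no diagonal between corners of opposite sign. □

From now on $H$ is maximal 2-liftable. There are then $k-1$ cells and $k-2$ chords. A cell with corners $b_1^-,a_1^+,b_2^-,a_2^+$ has inputs $d_i=(a_i,b_i)$ and outputs $(a_1,b_2)$ and $(a_2,b_1)$. It is of one of three kinds.

- An *ear* has outputs $(a,w),(w,b)\in C$. Its inputs are the *ear chord* $(a,b)$ and the node side of its *tip* $w$.
- A *join* has one output $e=(a_1,b_2)\in C$, called its arc, and one chord output $d=(a_2,b_1)$. Here $I(d)$ is the disjoint union of $I(d_1)$ and $I(d_2)$.
- A *split* has two chord outputs.

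Let $r$ be the number of ears. Counting chord outputs shows that there are $r-1$ splits. A *block* is a maximal set of splits connected through common chords. A block of $t$ splits has $t+1$ inputs and $t+1$ outputs on its boundary. Each of its inputs is a node side or the chord output of a join.

We call $H$ **rigid** if no block has two chords among its inputs.

The inputs of ears, joins and blocks, except the node sides of tips, are called *links*. They are the edges of a tree on the ears, joins and blocks, with the node sides as pendant edges. Write $d\le d'$ if the link $d'$ is reached from $d$ by passing, zero or more times, from an input of a join or block to one of its chord outputs. In that case $d$ lies within $d'$.

Let $p$ be a corner of a node other than a tip. The arc of $C$ at $p$ is a side of a join or an ear. The other side of that cell at $p$ is a link, the *seat* $\sigma(p)$. All chords of $H$ at $p$ lie within $\sigma(p)$.

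A chord is *barred* if it is incident with a tip or if, for some join, it belongs to
$$\big(I(d_1)\times I(d_2)\big)\ \cup\ \big((I(d_2)\setminus\{a_2\})\times (I(d_1)\setminus\{b_1\})\big).\tag{1}$$
Membership in (1) says that one corner of the chord is among $b_1^+,\dots,a_1^+$ and the other among $b_2^-,\dots,a_2^-$.

**Lemma 2.2** *If a lifted cycle inequality has coefficient 2 on $H$, it has coefficient 0 on every barred chord.*

**Proof.** By Theorem 1.1(c) we may assume that $f=(u,v)$ lies in (1). For $i=1,2$, let $e_i$ be the arc of $C$ at the corner of $f$ on the side of $d_i$. Either $e_i=e$, or both nodes of $e_i$ lie in $I(d_i)$. Since $f\ne e$, the second case occurs at least once.

Delete $e$ from $C$. For each $i$ with $e_i\ne e$, delete $e_i$ and the remaining arc of $C$ between $I(d_i)$ and its complement, and add $d_i$. This turns $I(d_i)$ into a path of its own and keeps the weight at $k-1$. Now $u$ ends one path and $v$ starts another. Adding $f$ gives a path system of weight $k-1+\alpha_f$, so $\alpha_f=0$. □

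**Lemma 2.3** *Let $H$ be rigid and let $f\notin H$ be a chord that is not barred. Its corners can be named $p,p'$ so that either*

*(a) the arc of $C$ at $p'$ is the arc of a join whose chord output $d$ satisfies $d\le\sigma(p)$, or*

*(b) some block has distinct outputs $d\le\sigma(p)$ and $d'\le\sigma(p')$.*

**Proof.** Only the two corners of an ear chord share a seat, so the seats of the corners of $f$ differ. Consider the tree path between them.

The path cannot use two inputs of a block. One of them would be a node side, hence an end of the path, whereas seats are inputs of joins and ears.

Suppose it uses both inputs of a join. Then one seat lies within $d_1$ and the other within $d_2$. The seat of $b_1^-$ is not within $d_1$, because the chord output of the join lies within that seat. Likewise the seat of $a_2^+$ is not within $d_2$. So $f$ lies in (1), a contradiction.

Thus the path either is monotone, which gives (a), or changes direction once, at two outputs of a block, which gives (b). □

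## 3 Sequence-Independent Lifting

We first split the slack of an inequality into local terms. Let $x\ge0$ satisfy the degree inequalities. For each corner $p$ of a node other than a tip, let $A_p$ be a set of chords at $p$, said to be *charged* to $p$, and put $c_p=x(A_p)$. Give each link a number $g_d\in[0,1]$, with $g_d=1$ on node sides. In the notation of Section 2, define
$$\begin{aligned}
s(\text{join})&=2+g_d-g_{d_1}-g_{d_2}-x_e-c_{a_1^+}-c_{b_2^-},\\
s(\text{ear})&=2-g_{(a,b)}-x_{aw}-x_{wb}-c_{a^+}-c_{b^-},\\
s(\text{block})&=t+\sum_{\text{outputs }d}g_d-\sum_{\text{inputs }d}g_d .
\end{aligned}$$

**Lemma 3.1** *The sum of these terms over all joins, ears and blocks is $k-1-x(C)-\sum_p c_p$. Suppose further that*
$$g_{\sigma(p)}+c_p\le1\quad\text{for all }p.\tag{2}$$
*Then a join has $s\ge0$ if $x_eg_{d_1}g_{d_2}=0$ or $g_d=1$. An ear has $s\ge0$ if $g_{(a,b)}=0$, or if $g_{(a,b)}=1$ and $x_{aw}+x_{wb}\le1$.*

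**Proof.** The numbers $g_d$ of chords cancel in the sum. There are $k-r$ joins and ears, $r-1$ splits, and $k-r$ links that are node sides. The constant is thus $2(k-r)+(r-1)-(k-r)=k-1$.

At a join with $x_e=0$ or $g_d=1$, add (2) for $a_1^+$ and $b_2^-$. If $g_{d_1}=0$, add $x_e+c_{a_1^+}\le1$ and (2) for $b_2^-$. The case $g_{d_2}=0$ is symmetric. At an ear, the first case follows from the degree inequalities, and in the second case (2) gives $c_{a^+}=c_{b^-}=0$. □

Next we choose the numbers $g_d$. Section 5 needs the construction for partly known tours, so we give it in that form.

Fix a *root* $z$ outside $C$. A *schedule* $\Gamma$ places $z$ at positions $0$ and $n$, and places some of the other nodes at distinct positions among $1,\dots,n-1$. A tour is a complete schedule. An arc is *fixed* if its head is placed immediately after its tail. It is *excluded* if another arc with the same tail or head is fixed, or if both its nodes are placed and it is not fixed.

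A chord of $H$ or node side $d=(a,b)$ is *open* if $a$ and $b$ are placed, $b$ no later than $a$, and every chord of $H$ within $d$ that leaves $a$ or enters $b$ is excluded.

**Lemma 3.2** *Let both inputs of a cell be open. If the cell is a join whose arc is fixed, its chord output is open. If it is a split, at least one output is open.*

**Proof.** A chord of $H$ within the output $(a_2,b_1)$ that leaves $a_2$ or enters $b_1$ is either this output or lies within an input. So the output is open whenever $b_1$ precedes $a_2$. This holds if $a_1$ precedes $b_2$, which settles the join. In a split where $b_2$ precedes $a_1$, the other output is open by symmetry. □

A *selection* picks at most one output of each block, and only open ones. Given a schedule and a selection, the *live* links are defined recursively. They are the node sides, the selected outputs, and the chord outputs of joins whose inputs are live and whose arc is fixed. By Lemma 3.2, live chords are open. The selection is *proper* if a block has a selected output exactly when all its inputs are live.

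**Lemma 3.3** *Let the selection be proper. If $\sigma(p)$ is live, every chord of $H$ at $p$ is excluded. If $H$ is rigid, each chord outside $H$ that is not barred can be charged to one of its corners, so that it is excluded whenever the seat of that corner is live.*

**Proof.** The first claim holds because live chords are open, and no chord of $H$ meets a corner whose seat is a node side.

By properness, if $d\le d'$ and $d'$ is live, then $d$ is live. In case (a) of Lemma 2.3, charge $f$ to $p$. If $\sigma(p)$ is live, so is $d$. The arc of $C$ at $p'$ is then fixed, and it excludes $f$. In case (b), one of the two outputs is not selected, say $d$. Charge $f$ to $p$, whose seat is then not live. □

Every tour has a proper selection. Treat the blocks in an order compatible with $\le$, and consider one whose inputs are all live, hence open. Direct each chord inside the block toward the split of which it is an input if it is open, and the other way if not. The splits form a tree, so one of them has no chord directed away from it. Its inputs are open, so it has an open output, which must be an output of the block.

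Given a tour $x$ and a proper selection, put $g_d=1$ on live links and $g_d=0$ elsewhere. Charge each chord of $H$ to both its corners. Lemma 3.3 gives (2). If an ear chord $(a,b)$ is live, then $b$ precedes $a$, so $x_{aw}+x_{wb}\le1$. Block terms are nonnegative by properness. Hence, for every maximal $H$,
$$x(C)+2x(H)=k-1-\sum s,\qquad\text{with every term } s\ge0.\tag{3}$$

**Theorem 3.4** *Let $H$ be maximal 2-liftable. Exactly one lifted cycle inequality for $C$ has coefficient 2 on $H$ if and only if $H$ is rigid. In that case the inequality is*
$$\alpha^Hx:=x(C)+2x(H)+x(H_1)\le k-1,\tag{4}$$
*where $H_1$ is the set of chords outside $H$ that are not barred.*

**Proof.** (a) Sufficiency. Let $H$ be rigid and $x$ a tour. In the derivation of (3), also charge the chords of $H_1$ as in Lemma 3.3. Then (2) still holds, and Lemma 3.1 gives (4).

Now let $\alpha x\le k-1$ be any lifted cycle inequality with coefficient 2 on $H$. The maximality of $H$ and Lemma 2.2 give $\alpha\le\alpha^H$. No chord coefficient of a lifted inequality can be increased, so $\alpha=\alpha^H$.

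(b) Necessity. Suppose a block has two chord inputs $d=(a,b)$ and $d'$. They are outputs of joins, with arcs $e=(u,u+1)$ and $e'=(v,v+1)$, and $I(d)\cap I(d')=\emptyset$. The chords $f=(u,v+1)$ and $f'=(v,u+1)$ cross $d$, so they are not in $H$.

A tour that uses $f$ omits $e$ and $e'$. Then $g_d=g_{d'}=0$, and the block has $s\ge1$. By (3), $f$ gets coefficient 1 when lifted right after $H$. The same holds for $f'$. However,
$$\big(C\setminus\{e,e',(a,a+1),(b-1,b)\}\big)\cup\{d,f,f'\}$$
is a path, and its weight is $k$ if both $f$ and $f'$ have coefficient 1. So the two lifting sequences give different inequalities. □

Two cases of the theorem contain all the classes mentioned in the introduction.

If $H$ has one ear, it has no block and is rigid. Its joins form a binary tree whose leaves are the $k-1$ nodes other than the tip, and every binary tree occurs. This gives $\frac{k}{k-1}\binom{2k-4}{k-2}$ facets of $\tilde P$ for each cycle. The sets $I(\cdot)$ of the two outputs of a split meet without being nested. By Theorem 1.1(d), every maximally 2-lifted inequality of rank 1 therefore has one ear. The $D_k^\pm$, shell and fork inequalities are of this kind.

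If $H$ has at most one join, it is rigid and has at most three blocks. This covers all curtain inequalities and the larger class in Theorem 5.5 of [3], since in these every even-numbered node is a tip.

**Example.** For $k=5$, tip 5 and the tree $((1,2),(3,4))$, inequality (4) is
$$x(C)+2(x_{21}+x_{43}+x_{41})+x_{31}+x_{42}\le4 .$$

## 4 Ears and Chvátal Rank

The rank bounds the number of ears, whatever the length of the cycle. The argument is the one used for Theorem 5.1 of [3], following Chvátal, Cook and Hartmann [5], applied to a face of small dimension. Recall that the Chvátal closure commutes with passing to a face [15, Section 23.1].

**Proposition 4.1** *A maximally 2-lifted cycle inequality with $r$ ears and rank $\kappa$ satisfies $2^r\le(3r)^{\kappa+1}$.*

**Proof.** Fix the arcs of the joins at 1. Fix at 0 all arcs outside $C$ other than the ear chords. The resulting face of $K$ lies in $\mathbb R^{3r}$ and contains the origin.

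An inequality valid for a nonempty polyhedron in $\mathbb R^{3r}$ follows from at most $3r$ of its defining inequalities. Apply this to each closure in turn. It shows that our inequality holds at all integer points of this space that satisfy some set of at most $(3r)^{\kappa+1}$ constraints of $K$.

Choosing at each ear either its chord or its two arcs gives $2^r$ subtours of weight $k$. Each violates only one constraint of $K$, its own subtour elimination inequality. All these constraints must be in the set. □

There is no bound in the other direction.

**Theorem 4.2** *The inequalities with one ear have unbounded Chvátal rank.*

**Proof.** Let $K_C$ be the face of $K$ on which only arcs between nodes of $C$ may be nonzero. We show that for every $j$ some inequality with one ear is violated on $K_C^{(j)}$. For $j=0$, take $k=3$ and give the value $\frac12$ to the arcs of $C$ and the ear chord.

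Suppose that $H$ has tip $w$ and ear chord $(a,b)$, and that (4) is violated by $\varepsilon>0$ at a point of $K_C^{(j)}$. Replace $w$ by two nodes, so that $C$ becomes a path $u,b,\dots,a,v$, and add the chords $(a,u)$ and $(v,u)$ to $H$. Concatenate $m\ge1/\varepsilon$ copies of this path and close them through a new tip into a cycle $C'$. Joining the copies along any binary tree gives a set $H'$ with one ear. The right-hand side of its inequality is $m(k+1)$.

Consider the face of $K_{C'}$ on which $x_{vu}=1$ in each copy, and on which the arcs between copies and at the new tip vanish. Contracting the arcs $(v,u)$ identifies this face with $(K_C)^m$. Indeed, within a copy the subtour constraints for sets containing just one of $u,v$ follow from the degree inequalities, and those for sets meeting several copies follow by addition.

The closure of a product contains the product of the closures, since $\lfloor\mu\rfloor+\lfloor\nu\rfloor\le\lfloor\mu+\nu\rfloor$. By (4), the coefficients of arcs inside $I(a,b)$ are unchanged. Hence some $x\in K_{C'}^{(j)}$ has
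$$\alpha^{H'}x\ge m(k-1+\varepsilon+2)\ge m(k+1)+1 .$$

The new inequality defines a facet of the full-dimensional integer hull of $K_{C'}$ and has coprime coefficients. If it were valid for $K_{C'}^{(j+1)}$, a positive integer multiple of it would be a Chvátal cut of $K_{C'}^{(j)}$. Its violation on $K_{C'}^{(j)}$ would then be less than 1, a contradiction. □

## 5 Relaxations by Closed Walks

Fix a root $z$. A *list* $\mathcal L$ is a set of simple directed paths avoiding $z$ that contains all single nodes other than $z$ and is closed under taking subpaths. A *route* is a walk $z,v_1,\dots,v_{n-1},z$ with all $v_i\ne z$. It may repeat nodes, and its vector counts the traversals of each arc. It *respects* $\mathcal L$ if, whenever it traverses a path $J\in\mathcal L$, the nodes immediately before and after this traversal are not in $J$.

For a schedule $\Gamma$, consider the routes that respect $\mathcal L$ and visit each placed node at its position. Let $W(\Gamma)$ be the set of convex combinations of their vectors in which every node has indegree and outdegree 1. Each route in such a combination visits each placed node exactly once. So fixed arcs have value 1 on $W(\Gamma)$, and excluded arcs have value 0.

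For $u\ne z$, let $\mathcal E(\Gamma,u)$ consist of all schedules extending $\Gamma$ that are obtained as follows. Choose $J\in\mathcal L$ starting at $u$, $J'\in\mathcal L$ ending at $u$, and nodes $v,v'$ with $Jv\notin\mathcal L$ and $v'J'\notin\mathcal L$. Then place the nodes of $v'J'$ and $Jv$ so that all their arcs are fixed. Every tour extending $\Gamma$ extends one of these schedules. Put
$$Q_0(\Gamma)=W(\Gamma),\qquad Q_{j+1}(\Gamma)=\bigcap_{u\ne z}\operatorname{conv}\bigcup_{\Gamma'\in\mathcal E(\Gamma,u)}Q_j(\Gamma').$$
Write $Q_j^{z,\mathcal L}$ for the set belonging to the schedule that places only $z$. By induction, it contains $P$.

**Lemma 5.1** *$Q_j^{z,\mathcal L}$ is the projection of a linear system that can be written down in time $(n|\mathcal L|)^{O(j+1)}$.*

**Proof.** As in string matching [1], describe a partial route by its length, its longest final part $J\in\mathcal L$, and the node before $J$. This state and the next node determine the next state. The route respects $\mathcal L$ exactly when, in each state, neither the node before $J$ nor the next node lies in $J$.

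So $W(\Gamma)$ is given by a unit flow in an acyclic network with $O(n^2|\mathcal L|)$ vertices, together with the degree equations. Also $|\mathcal E(\Gamma,u)|\le n^3|\mathcal L|^2$. Apply $j$ times the formulation of [2] for the convex hull of a union of polytopes. □

For a rigid $H$ and a root $z$ outside $C$, let $\Sigma(H)$ be the list of all single nodes other than $z$ and all subpaths of $C$ made of arcs of joins. If block $B$ has $t_B$ splits, put
$$\omega(H)=1+\sum_B\big(5+4\lfloor\log_2t_B\rfloor\big).$$
Each summand is at most $5t_B$, so $\omega(H)\le5r$.

**Theorem 5.2** *Let $H$ be rigid and $z$ a node outside $C$. If $\mathcal L\supseteq\Sigma(H)$ and $j\ge\omega(H)$, then (4) is valid for $Q_j^{z,\mathcal L}$.*

**Proof.** Suppose not. If (4) is violated on $Q_{i+1}(\Gamma)$, then for any $u\ne z$ it is violated on $Q_i(\Gamma')$ for some $\Gamma'\in\mathcal E(\Gamma,u)$. We call the passage to $\Gamma'$ *inspecting* $u$. We choose $j$ inspections after which no point of $W(\Gamma)$ violates (4), a contradiction.

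After $u$ is inspected, every path of $\Sigma(H)$ that starts at $u$ has all its arcs fixed or has an excluded arc. Indeed, the fixed sequence $Jv$ is not in $\mathcal L$, so it is not an initial part of this path. Hence it contains the path or branches off from it. The same holds for paths that end at $u$.

From a link $d$, descend through joins as far as possible, and let $E_d$ be the set of arcs of the joins met. The descent ends at node sides and block outputs. Thus $d$ is live exactly when these outputs are selected and all arcs of $E_d$ are fixed.

Call $d$ *pure* if the descent meets no block output. Then $E_d$ forms a path $J_d\in\Sigma(H)$ through $I(d)$. If $d$ is not pure, $E_d$ is a union of paths of $\Sigma(H)$, each starting at the last node or ending at the first node of one of the outputs met.

*(a) Choice of the inspections.* We process the blocks in an order compatible with $\le$. We select an output only after both its nodes have been inspected.

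Call a link $d$ *settled* if it is live, or an arc of $E_d$ is excluded, or its descent meets an unselected output of a processed block. Whether a settled link is live never changes afterward. By the remarks above, a link that is not pure is settled once the blocks met by its descent have been processed. A pure link is settled once its first node has been inspected.

Let $B$ be the next block. If it has a pure chord input, inspect the first node of that input. Now all inputs of $B$ are settled. If one is not live, select nothing.

Otherwise we search for an open output. Whether a side is open does not change once both its nodes have been inspected. We keep a connected set $S$ of splits, initially $B$, with two properties:

- Every input of $S$ is a node side or is open.
- Every output of $S$ is an output of $B$, or has both nodes inspected and is not open.

Take a split whose removal from $S$ leaves components of size at most $|S|/2$, and inspect its at most four nodes. If one of its inputs is not open, that input is interior to $S$, and we replace $S$ by the component across it. Otherwise the split has an open output by Lemma 3.2. If this is an output of $B$, we select it. If not, it is interior to $S$, and we replace $S$ by the component across it. Both properties persist, and the search ends within $\lfloor\log_2t_B\rfloor+1$ steps.

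If there is no block, inspect the first node of the ear chord. This is the only case in which an ear chord is pure.

At most $\omega(H)$ inspections have been made. Make the remaining ones arbitrarily, and let $\Gamma$ be the final schedule. The selection is proper. All links that are not pure are settled, and so are all links that are inputs of blocks or ears.

*(b) The numbers $g_d$.* Write $x\in W(\Gamma)$ as a convex combination of routes, and let $y(J)$ be the average number of traversals of a path $J$. Put $g_d=y(J_d)$ if $d$ is pure. Otherwise put $g_d=1$ if $d$ is live and $g_d=0$ if not. Every settled link then has $g_d=1$ if it is live and $g_d=0$ if not. Charge the chords of $H$ to both corners, and those of $H_1$ as in the proof of Lemma 3.3.

If $d=\sigma(p)$ is not pure, (2) follows from Lemma 3.3. If $d$ is pure, only chords of $H$ and chords of type (a) in Lemma 2.3 are charged to $p$. They have both nodes in $I(d)$. Since the routes respect $\mathcal L$, none of these chords is used at $p$ next to a traversal of $J_d$. The node of $p$ is visited once on average, so (2) holds here too.

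*(c) The local terms.* Block terms are nonnegative because the selection is proper and the inputs are settled. If an ear chord $(a,b)$ is live, then $b$ is placed before $a$. Traversals of $(a,w)$ and $(w,b)$ then belong to different visits of $w$, so $x_{aw}+x_{wb}\le1$. Lemma 3.1 now handles all ears.

Consider a join whose chord output $d$ is not pure. If $x_eg_{d_1}g_{d_2}>0$, then no arc of $E_d$ is excluded and all block outputs met by the descent are selected. Since $d$ is settled, it is live and $g_d=1$. So Lemma 3.1 applies.

Finally let $d$ be pure, and put $J_i=J_{d_i}$. Then
$$\begin{aligned}
x_e+c_{a_1^+}+\big(y(J_1)-y(J_1b_2)\big)&\le1,\\
x_e+c_{b_2^-}+\big(y(J_2)-y(a_1J_2)\big)&\le1,\\
y(J_1b_2)+y(a_1J_2)&\le x_e+y(J_d).
\end{aligned}$$
The first line counts three disjoint kinds of visits to $a_1$: those followed by $e$, those followed by a charged chord, and those that end a traversal of $J_1$ and are not followed by $e$. The second line is symmetric. The third is inclusion and exclusion among the traversals of $e$. Their sum says $s\ge0$.

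All terms are nonnegative, so $x$ satisfies (4) by Lemma 3.1. □

## 6 Separation

The list $\Sigma(H)$ is short, but it depends on the inequality we are looking for. The next theorem removes this difficulty for all inequalities at once.

For $j,\ell\ge1$, let $\mathcal F(j,\ell)$ be the family of inequalities with the following property. There are a root $z$ and a list $\Sigma$, with at most $\ell$ members other than single nodes, such that the inequality is valid for $Q_j^{z,\mathcal L}$ for every list $\mathcal L\supseteq\Sigma$. The running times below omit a factor polynomial in the encoding length of the input point.

**Theorem 6.1** *The family $\mathcal F(j,\ell)$ can be separated in time $(n\ell)^{O(j^2)}$.*

**Proof.** A *certificate* for $x\in Q_0(\Gamma)$ expresses $x$ as a convex combination of routes allowed in $W(\Gamma)$. A certificate for $x\in Q_{i+1}(\Gamma)$ gives, for each $u\ne z$, an expression of $x$ as a convex combination of points of the sets $Q_i(\Gamma')$, $\Gamma'\in\mathcal E(\Gamma,u)$, each with its own certificate. All weights are taken positive.

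A solution of the system in Lemma 5.1 yields a certificate by rescaling and flow decomposition. By Carathéodory's theorem we can discard terms and adjust weights until each combination has at most $n^2$ terms. The certificate then contains at most $n^{3j+2}$ routes. This bound does not depend on $\mathcal L$.

Let $x^*$ be given. For each root $z$, start with the list of single nodes and carry out the following round $\ell+1$ times.

1. Test whether $x^*\in Q_j^{z,\mathcal L}$. If not, return the separating inequality given by Farkas' lemma. It is valid for $P$.
2. Otherwise compute a certificate with at most $n^{3j+2}$ routes. Add to $\mathcal L$ every simple path avoiding $z$ that one of these routes traverses.

Throughout, $|\mathcal L|\le n+(\ell+1)n^{3j+4}$. Lemma 5.1 then gives the running time.

Suppose no inequality is returned, and take a member of $\mathcal F(j,\ell)$ with its root $z$ and list $\Sigma$. In one of the rounds for $z$, no member of $\Sigma$ is added. Let $\mathcal L$ be the list at the start of that round.

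The routes of its certificate traverse no path of $\Sigma\setminus\mathcal L$, so they respect $\mathcal L\cup\Sigma$. Each sequence $Jv$ or $v'J'$ used to extend a schedule in the certificate lies outside $\mathcal L$ and is traversed by one of these routes. So it also lies outside $\Sigma$. The same certificate therefore shows $x^*\in Q_j^{z,\mathcal L\cup\Sigma}$, and $x^*$ satisfies the inequality. □

**Corollary 6.2**

*(a) The inequalities with one ear can be separated in polynomial time. They include all shell and fork inequalities and all maximally 2-lifted cycle inequalities of rank 1.*

*(b) The rigid inequalities with at most $r$ ears can be separated in time $n^{O(r^2)}$. For every fixed $\kappa$, the rigid inequalities of rank at most $\kappa$ can be separated in polynomial time.*

*(c) There is an explicit linear system of size $n^{O(\log n)}$ whose projection contains $P$ and satisfies all inequalities (4) with at most one join. These include all curtain inequalities.*

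**Proof.** By Theorem 5.2, a rigid inequality with at most $r$ ears belongs to $\mathcal F(5r,n^2)$. Theorem 6.1 and Proposition 4.1 give (a) and (b).

If $H$ has at most one join, then $\omega(H)=O(\log n)$ and the paths of $\Sigma(H)$ have at most one arc. For each $z$, let $\mathcal L$ consist of all paths avoiding $z$ with at most one arc. Intersecting the sets $Q_j^{z,\mathcal L}$, for a suitable $j=O(\log n)$, gives (c). □

The same rounds compute a lower bound for an ATS instance that is at least the linear programming bound of the family in (a) or (b). In each round, let $x^*$ minimize the cost over the intersection of the subtour elimination polytope with the current sets $Q_j^{z,\mathcal L}$, and extend the lists of all roots. At most $n^2$ members of the family determine its bound, and their lists have at most $n^4$ members in all, apart from single nodes. In one of the first $n^4+1$ rounds none of these is added, and then $x^*$ satisfies all those inequalities.

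## 7 Sequence-Dependent Inequalities

Without rigidity, the coefficients outside $H$ can encode satisfiability.

**Theorem 7.1** *It is NP-hard to maximize a linear function over any sets $Q\subseteq\mathbb R^A_+$, one for each $n$, that contain $P$ and satisfy all maximally 2-lifted cycle inequalities. Unless P = NP, this family cannot be separated in polynomial time.*

**Proof.** Take a formula in conjunctive normal form with $m\ge2$ nonempty clauses. By adding tautological clauses we may assume that every literal occurs. We construct $C$, a maximal 2-liftable set $H$ and a chord set $F$ such that, with $n=k+3$,
$$\beta x:=x(C)+2x(H)+x(F)\le k-1\tag{5}$$
is valid if and only if the formula is unsatisfiable.

*(a) Construction.* A clause with $h$ literals gets the node sequence
$$u_1,u_2,u_3,\ w_0,\ b_1,a_1,w_1,\ \dots,\ b_h,a_h,w_h,\ v_1,v_2,v_3,\ w_{h+1}.$$
The cycle $C$ runs through these sequences in turn. Superscripts will denote the clause.

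The set $H$ contains the ear chords that make every $w_i$ a tip. In each clause it also contains
$$(u_2,u_1),\ (u_3,u_1),\ (v_3,v_2),\ (v_3,v_1),\ (u_3,v_1),\ (v_3,u_1),$$
together with $(a_i,b_i)$ and $(u_3,b_i)$ for $1\le i\le h$. Finally it contains $(v_3^m,u_1^i)$ for $1<i<m$. By Proposition 2.1, $H$ is maximal 2-liftable.

There is one block. Its inputs correspond to the *groups* $U=\{u_1,u_2,u_3\}$ and $V=\{v_1,v_2,v_3\}$ of each clause, and the groups $\{b_i,a_i\}$, one for each occurrence of a literal. Each group has an entry and an exit.

| Group | Entry | Exit |
|---|---|---|
| $U$ | $u_3$ | $u_1$ |
| $V$ | $v_3$ | $v_1$ |
| $\{b_i,a_i\}$ | $a_i$ | $b_i$ |

Form a digraph $D$ on the groups, in stages. The first stage is the path $V^1,U^1,\dots,V^m,U^m$. Each variable has a further stage consisting of two paths, one through the occurrences of each of its two literals. Join the end of every path to the start of every path of the next stage, cyclically. Every cycle of $D$ consists of the first stage and one path for each variable, and so defines a truth assignment.

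For each arc of $D$, put into $F$ the chord from the exit of its tail to the entry of its head. These chords cross inputs of the block, so they are not in $H$.

*(b) A satisfying assignment violates (5).* Take the cycle of $D$ through the true literals, and change $C$ as follows.

- For each literal group on the cycle, delete the three arcs of $C$ that meet it and add $(a_i,b_i)$.
- For each $U$, delete the arcs entering $u_1,u_2,u_3$ and add $(u_2,u_1)$.
- For each $V$, delete the arcs leaving $v_1,v_2,v_3$ and add $(v_3,v_2)$.
- Add the chords of $F$ along the cycle.

Each group on the cycle loses weight 3 and gains weight 3, so the total is $k$. In every clause the part of $C$ from $u_3$ to $v_1$ has been cut, so the chord $(v_1,u_3)$ joins two different pieces. The other new arcs form paths, each from some $u_2$ to some $v_2$. We obtain a path system of weight $k$.

*(c) A violation of (5) gives a satisfying assignment.* Let the tour $x$ violate (5). By (3), $x(F)\ge1+\sum s$.

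Let $\mathcal D$ be the set of groups in which the tour omits an arc of $C$. These are the groups whose input to the block has $g=0$. The used chords of $F$ run between groups of $\mathcal D$, with at most one leaving and one entering each group. So $1\le x(F)\le|\mathcal D|$. The block has $s=|\mathcal D|-1$.

It follows that $x(F)=|\mathcal D|$ and that all other terms $s$ vanish. Hence the used chords of $F$ form a cycle of $D$ with vertex set $\mathcal D$. We claim that its assignment satisfies every clause.

Suppose a clause has no literal group in $\mathcal D$. The tour then uses all its arcs $(b_i,a_i)$, and hence none of the chords $(a_i,b_i)$. It uses neither $(u_1,u_2)$ nor $(u_2,u_3)$, so the join with arc $(u_2,u_3)$ has $s=1-x_{u_2u_1}$. Thus it uses $(u_2,u_1)$, and by symmetry $(v_3,v_2)$.

All ear chords have $g=0$, and all ears have $s=0$. So the tour leaves $u_3$ and each $a_i$, and enters each $b_i$ and $v_1$, by arcs of $C\cup H$. Write $a_0=u_3$ and $b_{h+1}=v_1$. The only arcs still available for this are
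$$(a_i,w_i),\quad(w_i,b_{i+1}),\quad(a_i,b_{i+1}),\quad(a_0,b_{i+1}),\qquad 0\le i\le h.$$

Follow the tour from $a_0$. It goes to some $b_i$, or to $w_0$, in which case $b_1$ can only be entered from $w_0$. From $b_i$ with $i\le h$ it goes to $a_i$, and then to $b_{i+1}$ or $w_i$. In the latter case $b_{i+1}$ can only be entered from $w_i$, since $a_0$ and $a_i$ have other successors. So the tour reaches $v_1$ and returns to $u_3$ by the chord $(v_1,u_3)$. This is a subtour, which proves the claim.

*(d) Conclusion.* If (5) is valid, lift $H$ first, then $F$, then the other chords. Each chord of $F$ gets coefficient at least 1 by validity, and at most 1 by the maximality of $H$. The result is a maximally 2-lifted inequality that implies (5) for $x\ge0$. Hence $\max\{\beta x:x\in Q\}$ is at most $k-1$ if the formula is unsatisfiable, and at least $k$ otherwise.

Finally, suppose the family can be separated in polynomial time. Run the ellipsoid method [10] in the affine hull of $P$, with cuts from nonnegativity, from $\beta x\ge k-\frac12$, and from the separation algorithm. A point that passes all three tests shows that the formula is satisfiable. If the formula is satisfiable, $\{x\in P:\beta x\ge k-\frac12\}$ has relative volume at least $2^{-n^{O(1)}}$ and is never cut. Such a point is then found in polynomially many steps. This decides satisfiability. □
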